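# INTEGRAL DUALITY ON ORDERS AND CONVEX GEOMETRIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Monge-type greedy algorithm of Faigle and Kern is used to define a midpoint convexity for integer-valued functions of nonnegative integer vectors, relative to an arbitrary finite order or convex geometry. Functions that are convex relative to the same geometry, and are finite at a common point, are shown to satisfy Fenchel duality in integers. In particular, the polymatroid sum theorem and Frank's sandwich theorem extend to the integral dual greedy polyhedra of any convex geometry. Dilworth's theorem and the matroid union theorem become instances of one statement. The polytopes involved may have fractional vertices, so the result lies outside the unimodular theory of discrete convexity. For orders, a weighted sum theorem is proved for weights that differ by gradings. This restriction is sharp if two isolated elements may be added to the order. Consequences for cores of cooperative games are derived.

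*Mathematics Subject Classification.* 90C27, 52B40, 91A12.

*Key words and phrases.* Convex geometry, core, discrete convexity, Fenchel duality, greedy algorithm, order, polymatroid, submodular.

## 1. Introduction

This paper deals with two questions. The first concerns the model of Faigle and Kern [1996, 2000], which carries the polymatroid greedy algorithm and the core of convex games from subsets to the antichains of a partial order. Besides the greedy algorithm, polymatroid theory rests on the intersection theorem of Edmonds [1970] and its equivalent forms, the sum theorem and the sandwich theorem of Frank [1982]. Faigle and Kern treat intersection for rooted forests only, because the unimodularity argument is not available in general. What remains of this half of the theory on an arbitrary order?

The greedy half is by now well understood. Krüger [2000] determined the functions on antichains for which the algorithm is optimal, and Ando [2002] characterized them by the convexity of their Lovász extension. Kashiwabara and Okamoto [2003] and Fujishige [2004] passed from orders to convex geometries and their *dual greedy polyhedra*. Fujishige [2000] related the weakly increasing case of Faigle and Kern to submodular flows. Convexity yields a real vector separating two such functions, but we know of no earlier integral version for general orders.

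The second question comes from discrete convex analysis. Fenchel duality holds in integers for two L$^\natural$-convex or two M$^\natural$-convex functions (Murota [2003]). It holds for an integrally convex and a separable convex function, but fails for two integrally convex functions (Murota and Tamura [2022]). Danilov and Koshevoy [2004] traced integral separation back to unimodular systems, for classes of polyhedra closed under translation, reflection and taking faces (see also Murota and Tamura [2023]). In their classes the intersection of two members is always integral. Is there a natural duality theory in which this fails?

One theorem answers both questions. In Section 2, we let the greedy algorithm cut the sum of two vectors into layers and deal these out alternately. This defines *layer convex* functions $V:\mathbb Z_+^E\to\mathbb Z\cup\{\infty\}$ on any convex geometry. They are the L$^\natural$-convex functions for the trivial order and the multimodular functions for a chain. In Section 3, we prove
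$$(V_1+\dots+V_k)^\bullet(z)=\min\Big\{\sum_i V_i^\bullet(x^i)\ \Big|\ x^i\in\mathbb Z^E,\ \sum_i x^i=z\Big\}\qquad(z\in\mathbb Z^E)$$
for layer convex functions on the same geometry that are finite at a common point. Here $V^\bullet$ is the conjugate of $V$.

Section 4 derives the sum and sandwich theorems for dual greedy polyhedra. For orders we also obtain a weighted theorem, for weights that differ by *gradings*, and show that other weights can produce fractional optima. These results concern intersections of the form $\mathbb P(f)\cap(z-\mathbb P(g))$. No integrality is claimed for $\mathbb P(f)\cap\mathbb P(g)$. Section 5 turns to cooperative games.

## 2. The Greedy Algorithm and Layer Convex Functions

Let $E$ be a set with $n$ elements. A *convex geometry* on $E$ is an intersection-closed family $\mathcal L$ of *closed* sets, containing $\emptyset$ and $E$, such that every closed $X\ne E$ can be enlarged to a closed set by one element. Write $id(S)$ for the smallest closed set containing $S$, and put
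$$S^+:=\{e\in S\mid e\notin id(S\setminus e)\},\qquad \mathcal A:=\{S^+\mid S\subseteq E\}.$$
The main example is the family of ideals of an order $P=(E,\le)$. There $S^+$ consists of the maximal elements of $S$, and $\mathcal A$ is the family of antichains. We use the following standard facts (see Edelman and Jamison [1985]).

* (G1) $S^+=id(S)^+$ and $id(S^+)=id(S)$. If $X$ is closed, then $X^+=\{e\in X\mid X\setminus e\in\mathcal L\}$.
* (G2) $Y\subseteq X$ implies $X^+\cap Y\subseteq Y^+$.
* (G3) Every maximal chain in $\mathcal L$ has length $n$.
* (G4) $\{X\setminus e\mid X\in\mathcal L\}$ is a convex geometry on $E\setminus e$, with the same $S^+$ for all $S\subseteq E\setminus e$.

Let $\chi_S$ be the incidence vector of $S$. A *representation* of $c\in\mathbb R_+^E$ is an expression $c=\sum y_X\chi_{X^+}$ with $y\ge0$, where $X$ runs over the non-empty closed sets. The algorithm of Faigle and Kern computes one, starting from $y=0$.

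**Greedy Algorithm:**

WHILE $c\neq0$ DO: $\quad X\leftarrow id(\operatorname{supp}c)$; $\quad y_X\leftarrow\min\{c_e\mid e\in X^+\}$; $\quad c\leftarrow c-y_X\chi_{X^+}$.

**Lemma 2.1.** *The greedy representation is the only representation supported on a chain. It is also the lexicographically largest one when the closed sets are listed by non-increasing size.*

*Proof:* By (G1), the sets chosen by the algorithm decrease strictly. Let $y$ be any representation of $c\ne0$, and put $X_1=id(\operatorname{supp}c)$. If $y_X>0$, then $X=id(X^+)\subseteq X_1$. Moreover, $y_{X_1}\le\min\{c_e\mid e\in X_1^+\}$.

If the support of $y$ is a chain, its largest member contains $\operatorname{supp}c$ and so equals $X_1$. The next member, if any, misses an element of $X_1^+$, so the bound on $y_{X_1}$ is attained. Both claims follow by induction on $|\operatorname{supp}c|$. ◇

For the greedy representation $y$ of $c$, put $\varphi(c):=\sum y_X\chi_X$. By Lemma 2.1, $\varphi$ is a bijection from $\mathbb R^E_+$ onto the set $T$ of all $p\ge0$ whose level sets $\{p>t\}$, $t\ge 0$, are closed. Its inverse is
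$$\psi(p)=\int_0^\infty\chi_{\{p>t\}^+}\,dt. \tag{1}$$
For an order, $\varphi(c)_e$ is the largest $c$-weight of a chain in ${\uparrow}e=\{e'\mid e'\ge e\}$, and $\psi$ is the transfer map of Stanley [1986].

By (G3), $T$ is the union of the cones $p_{e_1}\ge\dots\ge p_{e_n}\ge0$ for which all sets $X_i=\{e_1,\dots,e_i\}$ are closed. On such a cone $\psi$ is linear and sends $\chi_{X_i}$ to $\chi_{X_i^+}$. By (G1) and (G2), the indices $i$ with $e_j\in X_i^+$ form an interval starting at $j$. With the standing convention $p_0:=0$, we therefore have on each of these cones
$$\psi(p)_e=p_e-p_{e'}\quad\text{for a fixed } e'\in E\cup\{0\}. \tag{2}$$
In particular, $\psi$ is continuous. Both $\varphi$ and $\psi$ preserve integrality.

The hyperplanes $p_i-p_j=m$, for distinct $i,j\in E\cup\{0\}$ and $m\in\mathbb Z$, cut $\mathbb R^E$ into relatively open *cells*. Their closures are the unimodular simplices of the standard triangulation, and each cone above is a union of such simplices. Call a function *cellular* if it takes values in $\mathbb Z\cup\{\infty\}$ at lattice points and is obtained from these values by affine interpolation on each cell. (It is $\infty$ on a cell that has a vertex of value $\infty$.)

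The *extension* of $V:\mathbb Z_+^E\to\mathbb Z\cup\{\infty\}$ is the function $\bar V$ that agrees with $V$ on $\mathbb Z^E_+$, is $\infty$ outside $\mathbb R^E_+$, and for which $\bar V\circ\psi$ is cellular on $T$. It is lower semicontinuous and depends additively on $V$.

For $c\in\mathbb Z_+^E$, list each set $X^+$ chosen by the algorithm $y_X$ times, in the order of choice. These are the *layers* of $c$. For $c,d\in\mathbb Z^E_+$, let $c\sqcup d$ be the sum of the incidence vectors of the odd-numbered layers of $c+d$, and let $c\sqcap d$ be the corresponding sum for the even-numbered layers. (The rule resembles the sorting operator of Sturmfels [1996].) Lemma 2.1 gives
$$\varphi(c\sqcup d)=\lceil\varphi(c+d)/2\rceil,\qquad \varphi(c\sqcap d)=\lfloor\varphi(c+d)/2\rfloor. \tag{3}$$
We call $V:\mathbb Z_+^E\to\mathbb Z\cup\{\infty\}$ *layer convex* if
$$V(c\sqcup d)+V(c\sqcap d)\le V(c)+V(d)\qquad\text{for all }c,d\in\mathbb Z^E_+ .$$
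Sums of layer convex functions are clearly layer convex.

**Lemma 2.2.** *$V$ is layer convex if and only if $\bar V$ is convex.*

*Proof:* The two vectors in (3) lie in a common simplex. Hence $V(c\sqcup d)+V(c\sqcap d)=2\bar V((c+d)/2)$, and convexity of $\bar V$ implies layer convexity.

For the converse it suffices, by lower semicontinuity, to show
$$N\,\bar V\big((c^1+\dots+c^N)/N\big)\le V(c^1)+\dots+V(c^N) \tag{4}$$
for lattice points $c^j$ of finite value. Consider the finitely many $N$-tuples with the same sum and no larger right-hand side. Choose one for which the sum $y$ of the $N$ greedy representations is lexicographically largest. Subject to this, minimize
$$\sum_j\ \sum_{e,e'\in E\cup\{0\}}(p^j_e-p^j_{e'})^2,\qquad\text{where }p^j=\varphi(c^j).$$

Any pair $c^i,c^j$ may be replaced by $c^i\sqcup c^j$ and $c^i\sqcap c^j$. The greedy representations of the new pair add up to that of $c^i+c^j$. By Lemma 2.1 and the first choice, this was already true of the old pair. So $y$ is supported on a chain, and $\varphi$ is linear on the cone spanned by the $c^j$.

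By (3), the replacement now splits each number $(p^i_e-p^i_{e'})+(p^j_e-p^j_{e'})$ as evenly as possible. By the second choice, every function $p_e-p_{e'}$ therefore varies by at most 1 over $p^1,\dots,p^N$. These points thus lie in one simplex, and (4) holds with equality for the chosen tuple. ◇

**Example.** For the trivial order, $\varphi$ is the identity and layer convexity is L$^\natural$-convexity (Fujishige and Murota [2000]). For a chain, $\varphi$ forms partial sums and we obtain the multimodular functions of Hajek [1985] (cf. Murota [2005]). On every geometry, integer-valued separable convex functions are layer convex, because by (2) each coordinate of $\psi$ stays between two consecutive integers on a cell. ◇

Now let $f:\mathcal A\to\mathbb Z$ satisfy $f(\emptyset)=0$, and put
$$\mathbb P(f):=\{x\in\mathbb R^E\mid x(A)\le f(A)\text{ for all }A\in\mathcal A\},\qquad \hat f(c):=\sum_X y_Xf(X^+),$$
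where $y$ is the greedy representation of $c\ge0$. Set $\hat f(c)=\infty$ for all other $c$. We call $f$ *greedy* if $\hat f(c)=\max\{c^Tx\mid x\in\mathbb P(f)\}$ for all $c\geq0$. Then $\mathbb P(f)$ is an integral dual greedy polyhedron. Note that greedy functions are integer-valued by definition.

If $f$ is greedy, $\hat f$ is a support function and hence convex. Conversely, if $\hat f$ is convex, then $\hat f(c)\le\sum y_Xf(X^+)$ for every representation $y$ of $c$, and $f$ is greedy by linear programming duality. Since $\hat f$ is the extension of its restriction to $\mathbb Z^E_+$, *$f$ is greedy exactly when this restriction is layer convex*.

**Remark.** On an order, $f$ is greedy if and only if
$$f(A\vee B)+f\big((A\wedge B)\cap(A\cup B)\big)\le f(A)+f(B)$$
holds in the lattice of antichains (Krüger [2000]). This includes the integral weakly increasing submodular functions of Faigle and Kern [2000]. ◇

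## 3. The Duality Theorem

The *conjugate* of $V$ is
$$V^\bullet(x):=\sup\{c^Tx-V(c)\mid c\in\mathbb Z^E_+\}.$$

**Theorem 3.1.** *Let $V_1,\dots,V_k$ be layer convex relative to the same convex geometry, and assume that $V=V_1+\dots+V_k$ is not identically $\infty$. Then for every $z\in\mathbb Z^E$,*
$$V^\bullet(z)=\min\Big\{\sum_iV_i^\bullet(x^i)\ \Big|\ x^i\in\mathbb Z^E,\ \sum_ix^i=z\Big\}.$$

The optimal real decompositions of $z$ form a polyhedron that need not be integral. Our plan is to find an element whose coordinates give an integral projection, fix these coordinates, and continue. The elimination step is modelled on Frank's [1982] proof of the sandwich theorem and on Lemma 2.1 of Faigle and Kern [2000]. Here the order of elimination matters, and on a general convex geometry it will depend on $z$.

Identify $E$ with $\{1,\dots,n\}$. The hyperplanes $p_i=p_j$, $0\le i<j\le n$, cut $\mathbb R^n$ into relatively open *braid cones*. A *shear* is a map $\theta:\mathbb R^n\to\mathbb R^n$ of the form
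$$\theta(p)_j=p_j-s_j(p_1,\dots,p_{j-1}),$$
where $s_j$ is continuous and coincides on each braid cone with one of $p_0,\dots,p_{j-1}$. A shear is a bijection of $\mathbb R^n$ and of $\mathbb Z^n$. It commutes with translations along the last unit vector $\chi_n$, and its first $n-1$ components form a shear $\theta'$ of $\mathbb R^{n-1}$.

A non-empty polyhedron with support function $h$ is *adapted* to $\theta$ if $h\circ\theta$ is linear or identically $\infty$ on each braid cone, and $h(\mathbb Z^n)\subseteq\mathbb Z\cup\{\infty\}$. Such a polyhedron is rational, being defined by the inequalities that belong to the images of the braid rays.

**Lemma 3.1.** *If $D_1,\dots,D_k$ are adapted to the same shear, then every integral $z\in D_1+\dots+D_k$ is a sum of integral vectors $x^i\in D_i$.*

*Proof:* We use induction on $n$, the case $n=0$ being trivial. Let $h_i$ be the support function of $D_i$, and consider the non-empty rational polyhedron
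$$Q=\Big\{(x^1,\dots,x^k)\ \Big|\ x^i\in D_i,\ \sum_ix^i=z\Big\}.$$
For $m\in\mathbb Z^k$, linear programming duality and the substitution $c=\theta(p)$ give
$$\sup_Q\sum_im_ix^i_n=\inf_{c}\Big[\sum_ih_i(c+m_i\chi_n)-c^Tz\Big]=\inf_p\Big[\sum_ih_i\big(\theta(p+m_i\chi_n)\big)-\theta(p)^Tz\Big].$$
Every integral translate of a cell lies in a braid cone. So the last bracket is either $\infty$ on a cell or affine on its closure, and the infimum may be taken over lattice points. Hence it is an integer whenever it is finite. By the integrality criterion of Edmonds and Giles [1977] (see Schrijver [1986, Corollary 22.1a]), the projection of $Q$ onto the coordinates $(x^1_n,\dots,x^k_n)$ is an integral polyhedron. Choose an integral point $t$ in it.

The slices $D_i'=\{x'\in\mathbb R^{n-1}\mid(x',t_i)\in D_i\}$ are non-empty, and their sum contains $(z_1,\dots,z_{n-1})$. It remains to show that they are adapted to $\theta'$. The support function of $D_i'$ is $h_i'(c')=\inf_\gamma\,[h_i(c',\gamma)-t_i\gamma]$. Thus
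$$h_i'(\theta'(p'))=\inf_{p_n}G(p',p_n),\qquad\text{where } G(p):=h_i(\theta(p))-t_i\,\theta(p)_n .$$
For fixed $p'$, the function $G(p',\cdot)$ is bounded below and piecewise affine. Its breakpoints and the finite endpoints of its domain are among $p_0,\dots,p_{n-1}$. Therefore
$$h_i'(\theta'(p'))=\min_{0\le j<n}G(p',p_j). \tag{5}$$
This shows $h_i'(\mathbb Z^{n-1})\subseteq\mathbb Z\cup\{\infty\}$.

Let $p'$ range over a braid cone $\sigma$ of $\mathbb R^{n-1}$. Then $(p',p_j)$ stays in one braid cone of $\mathbb R^n$, so each term of (5) is linear or identically $\infty$ on $\sigma$. Hence $h_i'\circ\theta'$ is identically $\infty$ or concave on $\sigma$. It is also convex on $\sigma$, because $h'_i$ is convex and $\theta'$ is linear there. So it is linear whenever it is finite, as required. ◇

Say that a map $\psi$ is *locally a shear* at $p^0$ if it is defined near $p^0$ and, for some numbering of $E$ and some shear $\theta$,
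$$\psi(p^0+q)=\psi(p^0)+\theta(q)\quad\text{for all small } q\in\mathbb R^E.$$

**Lemma 3.2.** *Let $\psi$ be locally a shear at $p^0$. Let $H_1,\dots,H_k$ be convex functions, finite at $c^0=\psi(p^0)$, such that each $H_i\circ\psi$ agrees near $p^0$ with a cellular function. Then every integral subgradient of $\sum_i H_i$ at $c^0$ is a sum of integral vectors $x^i\in\partial H_i(c^0)$.*

*Proof:* Let $h_i$ be the directional derivative of $H_i$ at $c^0$. For small $q$ in a braid cone $\sigma$, the points $p^0+q$ lie in one cell $\tau$ whose closure contains $p^0$. Hence $h_i(\theta(q))=H_i(\psi(p^0+q))-H_i(c^0)$ for small $q$, and $h_i\circ\theta$ is either $\infty$ on $\sigma$ or linear on its closure. An integral $q\in\sigma$ is parallel to the unimodular simplex $\bar\tau$ and so is an integral combination of its edge vectors. Thus $h_i(\theta(q))\in\mathbb Z\cup\{\infty\}$.

It follows that $h_i$ is a polyhedral convex function, and that $\partial H_i(c^0)$, whose support function it is, is adapted to $\theta$. Since directional derivatives add, the subdifferential of $\sum_i H_i$ at $c^0$ is $\sum_i\partial H_i(c^0)$. Now apply Lemma 3.1. ◇

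**Lemma 3.3.** *If $c$ is strictly positive, then the map (1) is locally a shear at $p^0=\varphi(c)$.*

*Proof:* Consider the chain that supports the greedy representation of $c$, together with $\emptyset$. Since $c_e>0$, each element $e$ lies in $X^+$ for some member $X$. By (G2), $e\in X_e^+$, where $X_e=\{e'\mid p^0_{e'}\ge p^0_e\}$ is the smallest member containing $e$. In particular, $p^0>0$. Consecutive members $Y\subset X$ thus satisfy $X\setminus Y\subseteq X^+$, so all sets between them are closed. Every level set of a vector near $p^0$ is such a set. Hence $T$ contains a neighborhood of $p^0$.

Number $E$ by non-decreasing $p^0$, fix $e$, and put $s_e(p)=p_e-\psi(p)_e$. Choose $\beta$ with $0<\beta<p^0_e$ that exceeds all coordinates of $p^0$ outside $X_e$, and let $p$ be near $p^0$. For $\beta\le t<p_e$ we have $e\in\{p>t\}\subseteq X_e$, and hence $e\in\{p>t\}^+$. For $t<\beta$, the set $\{p>t\}$ contains $X_e$. By (1), $s_e(p)$ is therefore at most $\beta$ and depends only on the coordinates outside $X_e$. All of these precede $e$.

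For small $q$ in a fixed braid cone, $p^0$ and the points $p^0+q$ lie in one of the closed cones that make up $T$. By (2), $s_e$ equals a fixed coordinate $p_{e'}$ there, and $e'\notin X_e$ because $s_e\le\beta$. So $s_e(p^0+q)-s_e(p^0)=q_{e'}$, where $e'=0$ or $e'$ precedes $e$. Homogeneous extension gives the required shear. ◇

*Proof of Theorem 3.1:* The inequality "$\le$" is immediate, so we may assume $V^\bullet(z)<\infty$. The supremum is then attained at some $c^0\in\mathbb Z_+^E$. Put $D=\partial\bar V(c^0)$ and $D_i=\partial\bar V_i(c^0)$, so that $z\in D$. As $V_i^\bullet(x)=x^Tc^0-V_i(c^0)$ on $D_i$, it suffices to prove the following claim, which we do by induction on $n$.

*Every integral $z\in D$ is a sum of integral vectors $x^i\in D_i$.*

Call $c\in\mathbb Z^E_+$ a *neighbor* if $\varphi(c)$ and $\varphi(c^0)$ lie in a common simplex of $T$. There are finitely many neighbors, and by (2) they satisfy $|c_e-c^0_e|\le1$ for all $e$. By Lemma 2.2,
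$$D=\{x\mid x^T(c-c^0)\le V(c)-V(c^0)\text{ for all neighbors }c\}, \tag{6}$$
and likewise for $D_i$. The functions are polyhedral near $c^0$, so $D=\sum_iD_i$. Let $Z=\{e\mid c^0_e=0\}$. For $e\in Z$, the coefficients of $x_e$ in (6) are 0 or 1. Hence decreasing a coordinate in $Z$ never leads out of $D_i$.

*Case 1: for some $e\in Z$, every neighbor $c$ with $V(c)<\infty$ has $c_e=0$.* Then $\chi_e$ is a recession direction of $D$. So there are integral recession directions $\rho^i$ of $D_i$ with $\sum_i\rho^i=M\chi_e$ for some $M>0$.

By (G4), the restrictions of the $V_i$ to $\{c\mid c_e=0\}$ are layer convex on $E\setminus e$. By induction, they have integral subgradients at $c^0$ that add up to $z$ on $E\setminus e$. Appending sufficiently negative integral $e$-coordinates gives vectors $x^i\in D_i$. Add the same multiple of $\rho^i$ to each $x^i$ until $\sum_i x^i_e\ge z_e$, and then decrease $x^1_e$ to obtain equality.

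*Case 2: there is no such $e$.* Increase the coordinates $z_e$, $e\in Z$, one after the other as far as (6) permits. Each increase is finite and integral, so we reach an integral $\bar z\in D$. For each $e\in Z$, some neighbor $c^e$ with $c^e_e=1$ is now tight in (6). Thus $c^0$ and all the $c^e$ minimize $\bar V(c)-c^T\bar z$. So does their average $c^*$, which is strictly positive.

By Lemmas 3.3 and 3.2, $\bar z=\sum_i x^i$ with integral $x^i\in\partial\bar V_i(c^*)$. The functions $\bar V_i(c)-c^Tx^i$ are all minimized at $c^*$, and their sum is also minimized at $c^0$. Hence each is minimized at $c^0$, that is, $x^i\in D_i$. Subtracting $\bar z-z$ from $x^1$ proves the claim. ◇

**Corollary 3.1.** *Let $V$ and $-W$ be layer convex on the same geometry and finite at a common point. If $W\le V$, there are $x\in\mathbb Z^E$ and $\alpha\in\mathbb Z$ with*
$$W(c)\le c^Tx+\alpha\le V(c)\quad\text{for all } c\in\mathbb Z^E_+ .$$

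*Proof:* Theorem 3.1 with $z=0$ gives an integral $x$ with $V^\bullet(x)+(-W)^\bullet(-x)\le0$. Take $\alpha=-V^\bullet(x)$. ◇

## 4. Sums and Intersections of Dual Greedy Polyhedra

For a greedy function $f$, the conjugate of $\hat f$ is 0 on $\mathbb P(f)$ and $\infty$ elsewhere. Theorem 3.1 therefore contains the following result.

**Theorem 4.1.** *Let $f_1,\dots,f_k$ be greedy functions on the same convex geometry. Then every integral vector in $\mathbb P(f_1+\dots+f_k)$ is a sum of integral vectors $x^i\in\mathbb P(f_i)$.* ◇

Applying this to the zero vector in $\mathbb P(f+(-g))$ gives the sandwich theorem.

**Corollary 4.1.** *If $f$ and $-g$ are greedy on the same convex geometry and $g\le f$, then some $x\in\mathbb Z^E$ satisfies $g(A)\le x(A)\le f(A)$ for all $A\in\mathcal A$.* ◇

**Example.** Let $U$ be an up-set of an order. Put $f_U(A)=1$ if $A$ meets $U$, and $f_U(A)=0$ otherwise. Then $\hat f_U(c)$ is the largest weight of a chain in $U$. So $f_U$ is greedy, and $\mathbb P(f_U)$ consists of the vectors dominated by convex combinations of chains in $U$.

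If the order has width $k$, then $\chi_E\in\mathbb P(kf_E)$, and Theorem 4.1 covers $E$ by $k$ chains. This is the theorem of Dilworth [1950]. For the trivial order and matroid rank functions $f_i$, the same decomposition of $\chi_E$ is the covering form of the matroid union theorem. ◇

**Example.** The intervals of $\{1,\dots,n\}$ form a convex geometry in which $\mathcal A$ consists of the sets of size at most 2. Let $F$ be a symmetric integral matrix with even diagonal such that $F_{ik}+F_{jl}\ge F_{il}+F_{jk}$ for $i<j$ and $k<l$. Put $f(\{i,j\})=F_{ij}$ for $i\ne j$ and $f(\{i\})=F_{ii}/2$.

Then $2\hat f(c)$ is the cost of transporting $c$ to $c$ by the corner rule started at position $(1,n)$. This plan is optimal (Hoffman [1963]), so $\hat f$ is convex. Consequently, if $F$ and $-G$ are such matrices and $G\le F$, the system $G_{ij}\le x_i+x_j\le F_{ij}$ has an integral solution. ◇

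Optimality of a greedy rule is not enough by itself for Theorem 4.1.

**Example.** On $E=\{1,2,3,4\}$, let the algorithm choose $\{1,4\}$ if the current support contains it, otherwise $\{2,3\}$ if the support contains that, and otherwise the whole support. This rule violates (G2). The functions $\max\{c_1+c_2,c_3+c_4\}$ and $\max\{c_1+c_3,c_2+c_4\}$ are both additive along its representations. So the rule is optimal for the down-closures of the segments $[\chi_{12},\chi_{34}]$ and $[\chi_{13},\chi_{24}]$. The sum of these polyhedra contains $\chi_E$, which has no integral decomposition. ◇

For the rest of this section, the geometry is that of an order $P$. Here $\psi$ extends to $\mathbb R^E$ by
$$\psi(p)_e=p_e-\max\{p_{e'}\mid e'\text{ is an upper neighbor of }e\}, \tag{7}$$
where an empty maximum is 0. This map is a shear, and it is locally a shear at every point. Moreover, $\psi(p)\geq0$ holds exactly for $p\in T$.

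**Remark.** The polyhedra $\mathbb P(f_i)$ are adapted to (7). So the proof of Lemma 3.1 shows that the lexicographically largest real decomposition of $z$ is integral, provided the elements are taken along a linear extension of $P$, minimal elements first. Given value oracles, it can be computed in polynomial time by the ellipsoid method (Grötschel *et al.* [1988]). ◇

Call $w\in\mathbb R^E$ a *grading* if, for each $e$, all saturated chains from $e$ to a maximal element have the same $w$-weight $\delta_e$. In this case
$$\psi(p+\delta)=\psi(p)+w\quad\text{for all }p. \tag{8}$$
On a rooted forest, where no element has two upper neighbors, every vector is a grading.

Given weights $c^1,\dots,c^k\in\mathbb Z^E$ and integral or infinite bounds $l\le u$, consider the linear program
$$\max\Big\{\sum_i(c^i)^Tx^i\ \Big|\ x^i\in\mathbb P(f_i),\ \ l\le\sum_ix^i\le u\Big\} \tag{9}$$
and its dual
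$$\min\Big\{\sum_{i,A}f_i(A)y^i_A+u^Ts-l^Tt\ \Big|\ \sum_Ay^i_A\chi_A+s-t=c^i\text{ for all }i,\ \ y^i,s,t\ge0\Big\}. \tag{10}$$

**Theorem 4.2.** *Let $f_1,\dots,f_k$ be greedy functions on an arbitrary order, and assume that all differences $c^i-c^1$ are gradings. If (9) has a finite optimum, then (9) and (10) have integral optimal solutions.*

*Proof:* Let $\sigma$ be the support function of the box $[l,u]$. With $\lambda=s-t$, problem (10) asks for the minimum of $\sum_i\hat f_i(c^i-\lambda)+\sigma(\lambda)$. In the variable $c=c^1-\lambda$, this is the sum of the convex functions
$$H_0(c)=\sigma(c^1-c),\qquad H_i(c)=\hat f_i(c+c^i-c^1)\quad(1\le i\le k).$$
The function $H_0\circ\psi$ is cellular because $H_0$ is separable with integral data. By (8), each other $H_i\circ\psi$ is an integral translate of $\hat f_i\circ\psi$ and hence cellular too. So the minimum is attained at an integral $c$. The corresponding $\lambda$ and the greedy representations of the vectors $c^i-\lambda$ solve (10) in integers.

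Lemma 3.2, applied to the subgradient 0 at $c$, yields integral $x^i\in\partial H_i(c)$ with $x^0+\dots+x^k=0$. For $i\ge1$, the vector $x^i$ maximizes $c^i-\lambda$ over $\mathbb P(f_i)$, while $x^1+\dots+x^k=-x^0$ maximizes $\lambda$ over $[l,u]$. So $(x^1,\dots,x^k)$ is feasible for (9) and attains the value of (10). ◇

For $k=1$ and integral data, this includes Theorem 3.1 of Faigle and Kern [2000]. For $k=2$ and $l=u=z$, it says that every integral grading is maximized over a non-empty $\mathbb P(f_1)\cap(z-\mathbb P(f_2))$ at an integral point. On the trivial order, that is weighted polymatroid intersection.

If isolated elements are added to $P$, every extension of a grading is again a grading. So the next result shows that the hypothesis of Theorem 4.2 is sharp.

**Proposition 4.1.** *Assume that $w\in\mathbb Z^E$ is not a grading, and add two isolated elements $r,r'$ to $P$. Then there are greedy functions $f,g$, an integral vector $z$ and a rational extension of $w$ whose only maximizer over $\mathbb P(f)\cap(z-\mathbb P(g))$ is not integral.*

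*Proof:* Let $a$ be maximal among the elements at which the grading condition fails. Then $\delta_e$ is defined for all $e>a$, and $a$ has upper neighbors $b,b'$ with $\delta_b\ge\delta_{b'}+1$. List $E$ so that upper neighbors come first, beginning with $E\setminus id(\{b,b'\})$ and continuing with $b$ and $b'$. Put $M=1+2\sum_e|w_e|$. Let $p$ start at $M$ and increase along the list in steps of $M$, except for a step of $1/2$ from $b$ to $b'$.

Both $c=\psi(p)$ and $\tilde c=c+w$ are positive. The unique $c$-heaviest chain in ${\uparrow}e$ starts at $e$ and always moves to the upper neighbor with the largest $p$. For $e>a$ it is also the unique $\tilde c$-heaviest chain, with $\tilde c$-weight $p_e+\delta_e$. Let $K$ and $K'$ be these chains for $b$ and $b'$. Then the unique heaviest chain in ${\uparrow}a$ is $a\cup K'$ for $c$, but $a\cup K$ for $\tilde c$.

Extend the two weightings, and with them $w=\tilde c-c$, by
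$$\tilde c_r=\tilde c(a\cup K),\quad\tilde c_{r'}=\tilde c(K),\quad c_r=c(K'),\quad c_{r'}=c(a\cup K').$$
Put
$$f=f_{{\uparrow}a\cup r}+f_{{\uparrow}b\cup r'},\qquad g=f_{{\uparrow}a\cup r'}+f_{{\uparrow}b'\cup r},\qquad z=\chi_K+\chi_{K'}+\chi_{\{a,r,r'\}}.$$
The maximizers $x$ of $\tilde c$ over $\mathbb P(f)$ and $x'$ of $c$ over $\mathbb P(g)$ are
$$x=\lambda\chi_{a\cup K}+(1-\lambda)\chi_r+\mu\chi_K+(1-\mu)\chi_{r'},$$
$$x'=\lambda'\chi_{a\cup K'}+(1-\lambda')\chi_{r'}+\mu'\chi_{K'}+(1-\mu')\chi_r,$$
with parameters in $[0,1]$. At the coordinates $b,b',a,r$, the equation $x+x'=z$ reads
$$\lambda+\mu=\lambda'+\mu'=\lambda+\lambda'=\lambda+\mu'=1.$$
This forces all four parameters to be $1/2$, and for these values $x+x'=z$ does hold. Since $w^Tx=\tilde c^Tx+c^T(z-x)-c^Tz$, the resulting $x$ is the unique maximizer of $w$. It has $x_a=1/2$. ◇

The smallest instance of this construction has five elements and only the relations $a<b$ and $a<b'$. Already there, the polyhedra of Theorem 4.1 do not belong to a common class of Danilov and Koshevoy.

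**Remark.** The bounds in (9) constrain the sum of the $x^i$. Theorem 3.2 in the 1997 preprint of Faigle and Kern [2000] allows bounds on $\mathbb P(f)\cap\mathbb P(g)$ for rooted forests, and has to be read without them. Let $a<b$ be the only relation on $\{a,b,d,e\}$. With $I=id(A)$ and brackets denoting truth values, the functions
$$f(A)=[I\cap\{a,d\}\neq\emptyset]+[e\in I],\qquad g(A)=[I\cap\{a,e\}\ne\emptyset]+[d\in I,\ b\notin I]$$
are submodular. They impose $x_a+x_d\le1$, $x_a+x_e\le1$ and $x_b+x_d+x_e\le1$. Under the bounds $x\ge0$, the maximum of $x_a+x_d+x_e$ is $3/2$, attained at $\frac12\chi_{\{a,d,e\}}$. ◇

## 5. Applications to Cooperative Games

A greedy function $f$ defines a partition game on the player set $E$, in which a coalition pays for its cheapest partition into members of $\mathcal A$. By Theorem 5.1 and Corollary 5.1 of Faigle and Kern [2000], its core $core(f)$ is the set of maximizers of $x(E)$ over $\mathbb P(f)$. The maximum $\hat f(\chi_E)$ is additive in $f$, so Theorem 4.1 yields the following.

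**Corollary 5.1.** *If $f_1,\dots,f_k$ are greedy on the same convex geometry, every integral vector in $core(f_1+\dots+f_k)$ is a sum of integral vectors $x^i\in core(f_i)$.* ◇

Thus a stable allocation of a total cost in indivisible units can be itemized so that each cost component is allocated stably, just as for convex games.

Theorem 3.1 also provides an indivisible analog of the production games of Owen [1975]. Let $E$ be a set of goods carrying a convex geometry, and let $N$ be a set of players. Player $i$ can produce $x\in\mathbb Z^E$ at cost $C_i(x)$ and has a demand $d^i\in\mathbb Z^E$ with $C_i(d^i)<\infty$. A coalition $S\subseteq N$ meets its demand at cost
$$v(S)=\min\Big\{\sum_{i\in S}C_i(x^i)\ \Big|\ x^i\in\mathbb Z^E,\ \sum_{i\in S}x^i=\sum_{i\in S}d^i\Big\}.$$

**Theorem 5.1.** *Assume that $C_i=V_i^\bullet$, where the $V_i$ are layer convex and finite at a common point. Then the core of $(N,v)$ contains an integral vector. Moreover, there are prices $c^*\in\mathbb Z_+^E$ such that, in every optimal production plan for $N$, each $x^i$ maximizes the profit $x^Tc^*-C_i(x)$.*

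*Proof:* By Theorem 3.1,
$$v(S)=\max_{c\in\mathbb Z^E_+}\ \sum_{i\in S}\big(c^Td^i-V_i(c)\big).$$
Let $c^*$ attain the maximum for $S=N$, and put $\pi_i=(c^*)^Td^i-V_i(c^*)$. Then $\pi$ is integral, $\pi(N)=v(N)$, and $\pi(S)\le v(S)$ for all $S$.

By the definition of the conjugate, $x^Tc^*-C_i(x)\le V_i(c^*)$ for all $x$. For an optimal plan, the sum of these inequalities over $N$ is an equation. So each of them is. ◇

**Example.** Let $E$ be a set of jobs ordered by precedence. A crew can be set up at job $e$ for an integral cost $\alpha_e\ge0$ and can then carry out any chain of jobs in ${\uparrow}e$. It may also stay idle. Its cost function is the conjugate of
$$V(c)=\max\Big\{0,\ \max_e\big(\varphi(c)_e-\alpha_e\big)\Big\}.$$
This function is convex and $V\circ\psi$ is cellular, so $V$ is layer convex. Theorem 5.1 allows such crews to be combined with producers whose costs are separable, convex and nondecreasing, and with producers who supply any integral vector of a dual greedy polyhedron of the same order at no cost. ◇

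**Remark.** For the trivial order, Theorem 5.1 is an instance of the known equilibrium theorem for M$^\natural$-convex costs (Danilov *et al.* [2001]). There is no conflict with the unimodularity theorem of Baldwin and Klemperer [2019]. Their demand types are invariant under adding arbitrary linear functions, whereas the cost functions above in general are not.
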